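# A Sharp Step Size Threshold for Mixed Precision Gradients of Parabolic ReLU Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision solvers for neural ODEs evaluate the network with a large unit roundoff $u_L$ and accumulate with a small one, $u_H$. Their existing error analysis needs smooth activations and has constants that grow exponentially with stiffness. It therefore does not cover the stiff ReLU blocks on which they have been observed to work.

This paper analyzes $N$ forward Euler steps of size $h$ for the block $y'=-K^\top\mathrm{ReLU}(Ky+b)$ with constant weights. We assume that $Ky+b<0$ is solvable, that nothing overflows or underflows, that $Nu_H\le u_L$, and that $u_L$ and $Nu_L^2$ are small. Trajectories can converge to the kinks of the activation, so most computed activation patterns can be wrong. Nevertheless, for $h\|K\|^2<2$ the state error is $O(u_L)$, and for almost all inputs and weights the gradient error tends to zero with $u_L+Nu_L^2$. For $h\|K\|^2\le1$ the gradient error is $O(u_L\log(1/u_L)+Nu_L^2)$ almost everywhere. The constants depend on the block, the input, the loss and $h$, but not on $N$.

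The threshold $1$ is sharp: arbitrarily little above it, some blocks with two neurons lose a fixed fraction of the digits of the gradient on an open set of inputs. The key step shows that, up to the threshold, every exact trajectory changes its activation pattern only finitely often.

## 1. Introduction

Each gradient of a neural ODE requires many network evaluations, together with the states at which they were made. Mixed precision lowers both costs. Celledoni, Owren, Ruthotto, and Yang [6] evaluate the network in a 16-bit format and accumulate states, adjoints, and gradients in a 32-bit format. They prove that the resulting errors are $O(u_L)+O(u_H/h)$.

Their proof assumes bounded second derivatives, and its constants are exponential in the product of the Lipschitz constant and the time horizon. Their image classifier, however, is built from ReLU blocks. In an appendix they integrate
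$$
y'=-K^\top\sigma(Ky+b),\qquad \sigma(z)=\max(z,0),\tag{1.1}
$$
with 1000 Euler steps whose size is comparable to the stability limit. They observe that low precision does not shrink the usable range of step sizes and that gradient errors are of about the size of $u_L$. They do not prove this.

Stiffness is one obstacle to a proof, and the kink of $\sigma$ is a more serious one. The block drives its positive preactivations to zero geometrically. After $O(\log(1/u_L))$ steps, rounding can decide their signs, and each wrong sign changes the Jacobian of a step by an amount independent of $u_L$. This happens on open sets of inputs, so it cannot be excluded as a rare event.

Our results concern forward Euler for (1.1) with constant weights, under a standard roundoff model with $Nu_H\le u_L$ and with $u_L+Nu_L^2$ small. We assume that $Ky+b<0$ has a solution, which is automatic when $K$ is invertible. With $\rho=\|K\|^2$, we establish the following.

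1. **Stability on the classical range.** For $h\rho<2$, the state error is $O(u_L)$. For almost all parameters, the gradient error tends to zero as $u_L+Nu_L^2\to0$.

2. **Accurate gradients on half of that range.** For $h\rho\le1$ and almost all parameters, the gradient error is $O(u_L\log(1/u_L)+Nu_L^2)$. The logarithm is absent for inputs and biases. Here and in the first item, the constants depend on the problem and on $h$, but not on $N$.

3. **Sharpness of the threshold.** For each $\kappa\in(0,1)$ and each $\beta>\log(1/\kappa)/\log(1+1/\kappa)$, there are blocks with $h\rho<1+\kappa$ whose gradient error under round-to-nearest is at least $u_L^\beta$ on an open set of inputs. This exponent can always be taken below one, and it approaches zero at the stability limit.

4. **Finitely many switches.** A convergent orbit of the gradient map of a convex, $C^1$, piecewise quadratic function with polyhedral pieces changes its piece only finitely often. No strict complementarity is needed. This fact produces the threshold.

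Section 2 reviews related results, and Section 3 states the scheme. Section 4 contains the error analysis, and Section 5 the lower bounds. Section 6 discusses consequences and limitations.

## 2. Background

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The nonzero matrix $K\in\mathbb R^{m\times d}$ has rows $k_j^\top$, and $\rho=\|K\|^2$. The number $\tau=Nh\rho$ measures the stiffness of the integration. A *rest point* is a vector $y$ with $Ky+b\le0$. It is *strict* if every inequality is strict. Computed quantities carry a tilde.

**Parabolic blocks.** Ruthotto and Haber [15] introduced blocks of the form (1.1) as analogues of diffusion equations. The equation is the gradient flow of $\frac12|\sigma(Ky+b)|^2$, so its Euler step is nonexpansive for $h\rho\le2$. This is the basis of the networks in [14, 16]. Nonexpansiveness alone bounds the state error by the sum of the local errors, which is of order $Nu_L$. It does not control errors in derivatives.

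**Roundoff in time integration.** Croci and Giles [7] analyze rounding errors for the heat equation. Croci and Rosilho de Souza [8] construct mixed precision stabilized methods that keep their order. Barad [1] studies the benefit of storing the state in a wider format. These works concern the solution rather than its derivatives.

**Differentiating nonsmooth iterations.** In exact arithmetic and at a fixed depth, backpropagation through ReLU networks is correct almost everywhere [3]. Experiments show that kinks matter much more in 16-bit arithmetic [2]. Bolte, Pauwels, and Vaiter [4] prove convergence of the derivatives of nonsmooth iterations under a contraction assumption. That assumption fails here, since the rest points fill a polyhedron.

Another approach proves that an iteration identifies one smooth piece after finitely many steps [13]. It requires a nondegeneracy condition that keeps the limit away from the boundaries between pieces. Without that condition, the theory in [9] confines the iterates to a range of pieces. For (1.1), degenerate limits occur on open sets of inputs, and we need a single piece.

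## 3. Mixed Precision Training of Parabolic Blocks

In exact arithmetic, the forward pass is
$$
z_n=Ky_n+b,\qquad y_{n+1}=y_n-hK^\top\sigma(z_n),\qquad y_0=x.\tag{3.1}
$$
The *mask* $M_n$ is the diagonal matrix with entry one where $z_{n,j}>0$ and zero elsewhere. Let the loss $\ell$ have a locally Lipschitz gradient. Backpropagation starts from $a_N=\nabla\ell(y_N)$ and computes
$$
s_n=M_nKa_{n+1},\qquad a_n=a_{n+1}-hK^\top s_n.\tag{3.2}
$$
It returns $g=(g_x,g_K,g_b)$, where
$$
g_x=a_0,\qquad g_K=-h\sum_{n<N}\big(s_ny_n^\top+\sigma(z_n)a_{n+1}^\top\big),\qquad g_b=-h\sum_{n<N}s_n.\tag{3.3}
$$

We let $(x,K,b)$ depend affinely on a parameter vector $\theta$. This covers dense and convolutional weights. It also covers a fixed block in which only the input varies. The $i$th partial derivative is $g_i=\langle g,\partial_{\theta_i}(x,K,b)\rangle$.

For this block, the scheme of [6] takes the following form. Here $\mathrm{fl}$ casts its operands to low precision and evaluates the expression. We omit the adjoint scaling by powers of two, which affects only the range.

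**Algorithm 3.1 (Mixed precision forward and backward pass).**

1. Set $\tilde y_0$ to $x$ in high precision.
2. For $n=0,\dots,N-1$, compute $\tilde z_n=\mathrm{fl}(K\tilde y_n+b)$. Subtract $h\,\mathrm{fl}(K^\top\sigma(\tilde z_n))$ from $\tilde y_n$ in high precision to obtain $\tilde y_{n+1}$.
3. Compute $\tilde a_N\approx\nabla\ell(\tilde y_N)$.
4. For $n=N-1,\dots,0$, compute $\tilde s_n=\tilde M_n\mathrm{fl}(K\tilde a_{n+1})$, where $\tilde M_n$ is the mask of $\tilde z_n$. Subtract $h\,\mathrm{fl}(K^\top\tilde s_n)$ from $\tilde a_{n+1}$ in high precision to obtain $\tilde a_n$.
5. Form $\tilde g$ from (3.3), with summands in low precision and sums in high precision.

**Example 3.2.** Take $d=m=1$, $K=1$, $b=-1$, $h=1/2$, $x=2$, and $\ell(y)=y$. Then $z_n=2^{-n}$, so every exact mask is one. In `bfloat16`, the state $1+2^{-8}$ is cast to $1$, so every computed mask with $n\ge8$ is zero. For $N=1000$, there are 992 wrong masks. Yet $g_x=2^{-1000}$ and $\tilde g_x=2^{-8}=u_L$.

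The wrong masks are harmless because the *derivative* of $z_n$ is as small as $z_n$ itself. We will see that this is typical for $h\rho\le1$ and can fail for $h\rho>1$.

## 4. Roundoff Error Analysis

We compare Algorithm 3.1 with (3.1)–(3.3) in exact arithmetic and with unrounded weights. Errors are absolute and normwise. We make no probabilistic assumption about them.

**Assumption 4.1.** There is a number $u$ with $Nu_H\le u<1$ for which the following hold.

1. **Forward pass.** We have $|\tilde y_0-x|\le u|x|$ and
$$
\begin{aligned}
\tilde z_n&=K\tilde y_n+b+p_n,&|p_n|&\le u(\|K\||\tilde y_n|+|b|),\\
\tilde y_{n+1}&=\tilde y_n-hK^\top\sigma(\tilde z_n)+q_n,&|q_n|&\le uh\|K\||\sigma(\tilde z_n)|+u_H|\tilde y_{n+1}|.
\end{aligned}
$$

2. **Backward pass.** We have $|\tilde a_N-\nabla\ell(\tilde y_N)|\le u$ and
$$
\begin{aligned}
\tilde s_n&=\tilde M_n(K\tilde a_{n+1}+p_n'),&|p'_n|&\le u\|K\||\tilde a_{n+1}|,\\
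\tilde a_n&=\tilde a_{n+1}-hK^\top\tilde s_n+q_n',&|q'_n|&\le uh\|K\||\tilde s_n|+u_H|\tilde a_n|.
\end{aligned}
$$

3. **Weight gradients.** The values $\tilde g_K$ and $\tilde g_b$ differ from the sums (3.3), formed with computed quantities, by at most $uh\sum_n(|\tilde s_n||\tilde y_n|+|\sigma(\tilde z_n)||\tilde a_{n+1}|)$ and $uh\sum_n|\tilde s_n|$, respectively.

Suppose that nothing overflows or underflows, that $Nu_H\le u_L$, and that $\nabla\ell$ is evaluated with error $O(u_L)$. The standard bounds for inner products [11, Chapter 3] then give Assumption 4.1 with $u$ a multiple of $u_L$ that is independent of $N$. This includes the rounding of the weights.

Fix $h$. Let $\Theta$ be the open set of parameters for which $0<h\rho<2$ and the block has a strict rest point.

**Theorem 4.2 (Main result).** *Let Assumption 4.1 hold.*

1. *(State.) Let $h\rho<2$, let $y_*$ be a rest point, and put $R=|y_*|+|x-y_*|+|b|/\|K\|$. There are $c,C>0$, depending only on a positive lower bound for $2-h\rho$, such that $u\sqrt{1+\tau}\le c$ implies*
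$$
\max_{n\le N}|\tilde y_n-y_n|\le Cu\sqrt{1+\tau}\,R.
$$

*In the remaining statements, $c$ and $C$ may depend on $\theta$, $h$, $\ell$, and the parameterization. They do not depend on $u$, $N$, or the rounding errors. We assume $u+Nu^2\le c$.*

2. *(Classical range.) For every $\theta\in\Theta$, the state error is at most $Cu$. For almost every $\theta\in\Theta$ and every $i$,*
$$
|\tilde g_i-g_i|\le o(1)+CNu^2,
$$
*where $o(1)$ is independent of $N$ and of the rounding errors and tends to zero with $u$.*

3. *(Half range.) For almost every $\theta\in\Theta$ with $h\rho\le1$ and every $i$,*
$$
|\tilde g_i-g_i|\le C\big(u\log(1/u)+Nu^2\big).
$$
*The logarithm can be omitted if $K$ does not depend on $\theta_i$.*

Taking $\theta=x$ shows that the statements about input gradients hold for *every* admissible block and almost every input. For $h\rho$ of order one, a bound of the form $ue^{\tau}$ is uninformative after about $\log(1/u)$ steps. The bounds above remain informative for a number of steps of order $u^{-2}$.

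Replacing $(K,b)$ by $\sqrt h(K,b)$ and $h$ by $1$ preserves the iterates and Assumption 4.1. **In the proofs we therefore take $h=1$**, so that $\rho<2$ and $\tau=N\rho$.

For a diagonal matrix $D$ with entries in $[0,1]$, put $P_D=I-K^\top DK$. Since $D^2\le D$,
$$
|P_Dv|^2\le|v|^2-(2-\rho)|DKv|^2.\tag{4.1}
$$
Let $\Gamma_N$ be the supremum of $\sum_{n<N}|D_nKv_n|$ over all sequences $v_{n+1}=P_{D_n}v_n$ with $|v_0|\le1$. The uniform bound below belongs to the theory of products of paracontractions [18, 10]. We include a proof because we need to know what the constant depends on.

**Lemma 4.3 (Finite length).** *We have $\Gamma_N\le\sqrt{N/(2-\rho)}$ and $\Gamma:=\sup_N\Gamma_N<\infty$. The constant $\Gamma$ is bounded in terms of $m$ and of lower bounds for $2-\rho$ and for the positive singular values of the row submatrices of $K$.*

*Proof.* The first bound follows by summing (4.1) and applying the Cauchy–Schwarz inequality.

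For the second, suppose first that all $D_n$ are masks, and write $d_n=|D_nKv_n|$. We prove by induction on $U\subseteq\{1,\dots,m\}$ that every finite sequence with masks supported in $U$ satisfies $\sum d_n\le C_U\max d_n$. The case $U=\emptyset$ is trivial. The component of $v_n$ orthogonal to $V=\operatorname{span}\{k_j:j\in U\}$ is constant and does not affect $d_n$, so assume $v_0\in V$.

Cut the sequence into epochs, each ending as soon as every unit of $U$ has been on within it. The last epoch may be incomplete. Let $w_i$ be the vector at the start of epoch $i\ge0$, and let $\delta_i$ be the largest $d_n$ in that epoch. Without its last step, an epoch uses a proper subset of $U$. By induction, its sum of $d_n$ is at most $C\delta_i$. In particular, $v_n$ stays within $C\delta_i$ of $w_i$ during the epoch.

For a complete epoch, it follows that $|k_j^\top w_i|\le C\delta_i$ for every $j\in U$. Since $w_i\in V$, we get $|w_i|\le C\delta_i$. By (4.1), $|w_{i+1}|\le\lambda|w_i|$ for a fixed $\lambda<1$. Also $\delta_i\le\sqrt2|w_i|$. If the first epoch is complete, then
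$$
\sum_nd_n\le C\sum_i|w_i|\le C|w_0|\le C\delta_0.
$$
Otherwise the induction hypothesis applies directly. This proves the claim, and $\max d_n\le\sqrt2$ gives the bound for masks.

For general $D_n$, take independent random masks $B_n$ with mean $D_n$, and let $V_n$ be the corresponding random sequence. Then $D_nKv_n=\mathbb E[B_nKV_n]$, and Jensen's inequality finishes the proof. ∎

**Lemma 4.4 (Error propagation).** *Let*
$$
e_{n+1}=e_n-K^\top r_n+q_n,\qquad r_n=D_n(Ke_n+p_n),\qquad 0\le n<N,
$$
*for arbitrary vectors $p_n,q_n$. With $p=\max|p_n|$ and $q=|e_0|+\sum|q_n|$,*
$$
\max_n|e_n|\le\Gamma_Np+q,\qquad\sum_n|r_n|\le\frac{2Np}{2-\rho}+\Gamma_Nq.
$$

*Proof.* For fixed $D_n$ the recursion is linear. The contributions of $e_0$ and of each $q_n$ are bounded by (4.1) and the definition of $\Gamma_N$. It remains to treat $q=0$. The matrices $P_D$ are symmetric, so for a unit vector $v$,
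$$
\langle v,e_n\rangle=-\sum_{i<n}\langle D_iKP_{D_{i+1}}\cdots P_{D_{n-1}}v,\;p_i\rangle\le\Gamma_Np.
$$
Moreover, $\langle Ke_n+p_n,r_n\rangle\ge|r_n|^2$ gives
$$
|e_{n+1}|^2\le|e_n|^2-(2-\rho)|r_n|^2+2p|r_n|.
$$
Sum this inequality and use $(\sum|r_n|)^2\le N\sum|r_n|^2$. ∎

Thus errors made before the activation enter the state bound through their maximum rather than their sum. In the next two lemmas, $c$ and $C$ are as in Theorem 4.2(1), and
$$
\epsilon_N=u(1+\sqrt\rho\,\Gamma_N)+u^2\tau .
$$
If $u\sqrt{1+\tau}\le c$, Lemma 4.3 gives $\epsilon_N\le Cu\sqrt{1+\tau}$.

**Lemma 4.5 (Forward error).** *If $y_*$ is a rest point, then*
$$
|y_n-y_*|\le|x-y_*|,\qquad\sum_{n<N}|\sigma(z_n)|\le\Gamma_N|x-y_*|.\tag{4.2}
$$
*If also $u\sqrt{1+\tau}\le c$, then*
$$
\max_n|\tilde y_n-y_n|+\sum_n|q_n|\le C\epsilon_NR,\qquad
\sqrt\rho\sum_n|\sigma(\tilde z_n)-\sigma(z_n)|\le Cu(1+\tau)R.
$$

*Proof.* For any $z,z'$ there is an admissible $D$ with $\sigma(z)-\sigma(z')=D(z-z')$. Hence $\sigma(z_n)=D_nK(y_n-y_*)$ for suitable $D_n$, and (4.2) follows.

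For the same reason, Lemma 4.4 applies to $e_n=\tilde y_n-y_n$ and $r_n=\sigma(\tilde z_n)-\sigma(z_n)$. Let $E=\max|e_n|$. Assumption 4.1 gives $p\le u\sqrt\rho(R+E)$ and
$$
q\le2u(R+E)+u\sqrt\rho\Big(\Gamma_NR+\sum_n|r_n|\Big)\le C\epsilon_N(R+E)+u\sqrt\rho\,\Gamma_Nq.
$$
For small $c$, the last term is at most $q/2$. Therefore $E+q\le C\epsilon_N(R+E)$, and decreasing $c$ gives $E+q\le C\epsilon_NR$. The second estimate of Lemma 4.4 now bounds $\sum|r_n|$ as claimed. ∎

To separate the effect of wrong masks from the other errors, let $\hat a_n,\hat s_n$ solve (3.2) exactly, with the computed masks $\tilde M_n$ and with $\hat a_N=\tilde a_N$.

**Lemma 4.6 (Adjoint error).** *We have $|\hat a_n|\le|\tilde a_N|$ and $\sum|\hat s_n|\le\Gamma_N|\tilde a_N|$. If $u\sqrt{1+\tau}\le c$, then*
$$
\max_n|\tilde a_n-\hat a_n|+\sum_n|q'_n|\le C\epsilon_N|\tilde a_N|,\qquad
\sqrt\rho\sum_n|\tilde s_n-\hat s_n|\le Cu(1+\tau)|\tilde a_N|.
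$$

*Proof.* The first two bounds follow from (4.1) and the definition of $\Gamma_N$. In reversed time, the differences $\tilde a_n-\hat a_n$ and $\tilde s_n-\hat s_n$ satisfy the recursion of Lemma 4.4 with data $\tilde M_n,p_n',q_n'$. The calculation in Lemma 4.5 applies with $R=|\tilde a_N|$. ∎

Now fix $\theta\in\Theta$ and allow constants to depend on it. Put $\eta=u+Nu^2$, so that $\epsilon_N\le C\eta$. By (4.2) and Lemma 4.3, the tails $S_n=\sum_{i\ge n}|\sigma(z_i)|$ are finite. Hence $y_n$ converges to a rest point $y_\infty$. Let
$$
z_\infty=Ky_\infty+b,\qquad\mathcal A=\{j:z_{\infty,j}=0\}.
$$
The units in $\mathcal A$ are those that converge to their kinks.

**Lemma 4.7 (Behavior near the limit).** *The sequences $S_n$ and $|y_n-y_\infty|$ decay geometrically. There are $n_0$ and $c$ such that, for $\eta\le c$, the masks $M_n$ and $\tilde M_n$ with $n\ge n_0$ are supported in $\mathcal A$, and*
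$$
\max_n|\tilde y_n-y_n|+\sum_n|q_n|\le Cu,\qquad\max_n|\tilde z_n-z_n|\le C_0u,\tag{4.3}
$$
$$
\sum_{n\le i<N}|\sigma(\tilde z_i)|\le C(S_n+u)\quad(n\ge n_0),\qquad
\sum_{i<N}|\sigma(\tilde z_i)-\sigma(z_i)|\le Cu\log(1/u).\tag{4.4}
$$

*Proof.* Choose $y_\circ$ and $\gamma>0$ such that every entry of $Ky_\circ+b$ is at most $-\gamma$. The point $(1-\lambda)y_n+\lambda y_\circ$ is a rest point for $\lambda=|\sigma(z_n)|/(\gamma+|\sigma(z_n)|)$. Applying (4.2) from time $n$ with this rest point gives
$$
S_n\le C|\sigma(z_n)|=C(S_n-S_{n+1}).
$$
So $S_n$ decays geometrically, and $|y_n-y_\infty|\le\sqrt\rho\,S_n$.

Lemma 4.5 gives $|\tilde z_n-z_n|\le C\eta$. Since $z_{\infty,j}<0$ for $j\notin\mathcal A$, the assertion about masks holds for large $n_0$ and small $c$.

Let $w=y_\infty-y_\circ$. Then $k_j^\top w\ge\gamma$ for $j\in\mathcal A$. With $E$ and $q$ as in Lemma 4.5, for $n_0\le n\le N$,
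$$
\gamma\sum_{n\le i<N}|\sigma(\tilde z_i)|
\le\sum_{n\le i<N}\langle Kw,\sigma(\tilde z_i)\rangle
=\Big\langle w,\ \tilde y_n-\tilde y_N+\sum_{n\le i<N}q_i\Big\rangle
\le C(S_n+E+q).
$$
In particular, $\sum_{i<N}|\sigma(\tilde z_i)|\le C$. Assumption 4.1 then gives $q\le Cu$, and Lemma 4.4 gives $E\le Cu$. This proves (4.3) and the first part of (4.4). For the second part, split the sum at $n=\lceil C\log(1/u)\rceil$. Use (4.3) before that index and the tail bounds after it. ∎

Fix a direction $(\dot x,\dot K,\dot b)$ and put $f_n=\dot Ky_n+\dot b$, including $n=\infty$. Differentiating (3.1) with frozen masks gives
$$
\dot z_n=K\dot y_n+f_n,\qquad
\dot y_{n+1}=\dot y_n-K^\top M_n\dot z_n-\dot K^\top\sigma(z_n),\qquad\dot y_0=\dot x.\tag{4.5}
$$
Lemma 4.4 and (4.2) imply
$$
|\dot y_n|\le|\dot x|+\Gamma\big(\sup\nolimits_i|f_i|+|\dot K|R\big).\tag{4.6}
$$
Call the direction *compatible* if some vector $v_*$ satisfies $(Kv_*+f_\infty)_j=0$ for all $j\in\mathcal A$. We measure the sensitivity of small preactivations by
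$$
\omega(\varepsilon)=\sup_{|z_{n,j}|\le\varepsilon}|\dot z_{n,j}|+\sum_{0<z_{n,j}\le\varepsilon}|\dot z_{n,j}|.
$$
Both terms range over all $n\ge0$ and all $j$, and an empty supremum is zero. The function $\omega$ depends only on the exact trajectory and the direction.

**Lemma 4.8 (Gradient error).** *For a compatible direction and $\eta\le c$,*
$$
|\langle\tilde g-g,(\dot x,\dot K,\dot b)\rangle|\le C\big(\omega(C_0u)+\eta+|\dot K|\,u\log(1/u)\big).
$$

*Proof.* By Lemmas 4.6 and 4.7, $\sum|\tilde s_n|\le C(1+Nu)$ and $\sum|\sigma(\tilde z_n)|\le C$. Assumption 4.1(3) and (4.3) therefore give
$$
\langle\tilde g,(\dot x,\dot K,\dot b)\rangle=\langle\tilde a_0,\dot x\rangle-\sum_n\langle\tilde s_n,f_n\rangle-\sum_n\langle\dot K\tilde a_{n+1},\sigma(\tilde z_n)\rangle+O(\eta).
$$
We compare this with
$$
\hat G=\langle\hat a_0,\dot x\rangle-\sum_n\langle\hat s_n,f_n\rangle-\sum_n\langle\dot K\hat a_{n+1},\sigma(z_n)\rangle.
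$$
By Lemma 4.6 and (4.4), the first and third terms change by $O(\eta+|\dot K|u\log(1/u))$.

For the second term, put $e_n=\tilde a_n-\hat a_n$ and $r_n=\tilde s_n-\hat s_n$. Each $r_n$ is $O(\eta)$, and $f_n-f_\infty$ is summable. At a cost of $O(\eta)$, we may thus drop the terms with $n<n_0$ from $\sum\langle r_n,f_n\rangle$ and replace $f_n$ by $f_\infty$. The remaining $r_n$ are supported in $\mathcal A$. Compatibility makes their sum telescope:
$$
\sum_{n_0\le n<N}\langle r_n,f_\infty\rangle
=-\sum_{n_0\le n<N}\langle K^\top r_n,v_*\rangle
=-\sum_{n_0\le n<N}\langle e_{n+1}-e_n+q_n',v_*\rangle=O(\eta).
$$

Next, sum the differences $\langle\hat a_{n+1},\dot y_{n+1}\rangle-\langle\hat a_n,\dot y_n\rangle$ using (4.5). This gives the identity
$$
\langle\hat a_N,\dot y_N\rangle-\hat G=\sum_{n<N}\langle K\hat a_{n+1},(\tilde M_n-M_n)\dot z_n\rangle.\tag{4.7}
$$
The same calculation with exact masks shows that $\langle g,(\dot x,\dot K,\dot b)\rangle=\langle a_N,\dot y_N\rangle$. By (4.3) and (4.6), this differs from $\langle\hat a_N,\dot y_N\rangle$ by $O(u)$.

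It remains to bound the right side of (4.7). A mask entry can be wrong only if $|z_{n,j}|\le C_0u$. A unit that is wrongly on contributes $\hat s_{n,j}\dot z_{n,j}$. Since $\sum|\hat s_n|\le C$, these contributions are controlled by the supremum in $\omega$. A unit that is wrongly off has $z_{n,j}>0$ and contributes at most $C|\dot z_{n,j}|$ in absolute value. These contributions are controlled by the sum in $\omega$. ∎

To estimate $\omega$, we must know how the exact trajectory crosses the kinks near its limit. The Euler step is the gradient of
$$
\psi(y)=\tfrac12|y|^2-\tfrac12|\sigma(Ky+b)|^2,
$$
and this function is convex when $\rho\le1$. The proof below starts from the monotonicity used for nonlinear power methods, as in [5]. It then splits off one dimension exactly.

**Theorem 4.9 (Finitely many switches).** *Let $\varphi_1,\dots,\varphi_m$ be affine functions on $\mathbb R^d$. Let $\psi$ be convex and $C^1$, and suppose it is a polynomial of degree at most two on each chamber cut out by the hyperplanes $\varphi_j=0$. If $y_{n+1}=\nabla\psi(y_n)$ converges, then each sign $\operatorname{sgn}\varphi_j(y_n)\in\{-1,0,1\}$ is eventually constant.*

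*Proof.* Write $T=\nabla\psi$. After a translation of the iteration, the limit is $0$, with $T(0)=0$ and $\psi(0)=0$. Functions with $\varphi_j(0)\neq0$ eventually have constant sign. Near $0$, the function $\psi$ is a quadratic form on each cone of the remaining arrangement.

It is therefore enough to treat the homogeneous case. We assume that the $\varphi_j$ are linear and that $\psi$ is a quadratic form on each chamber, and we prove the claim for every orbit, convergent or not. We use induction on $d$. The claim is trivial if $d=0$ or if some $y_n$ is zero, so assume otherwise.

*The growth ratio increases.* We have $\psi\ge0$ and $\langle y,Ty\rangle=2\psi(y)$. For $t>0$, convexity gives
$$
t^2\psi(v)=\psi(tv)\ge\psi(y)+\langle Ty,tv-y\rangle=t\langle v,Ty\rangle-\psi(y).
$$
Optimizing in $t$ yields $\langle v,Ty\rangle\le2\sqrt{\psi(v)\psi(y)}$. With $v=y_{n+1}$ and $y=y_n$, this becomes
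$$
|y_{n+1}|^4\le\langle y_n,y_{n+1}\rangle\langle y_{n+1},y_{n+2}\rangle.
$$
Let $\lambda_n=|y_{n+1}|/|y_n|$, and let $\chi_n\in[0,1]$ be the cosine of the angle between $y_n$ and $y_{n+1}$. The inequality reads $\lambda_n\le\chi_n\chi_{n+1}\lambda_{n+1}$. Since $T$ is Lipschitz, $\lambda_n$ increases to a limit $\lambda\in(0,\infty)$, and $\chi_n\to1$. Any accumulation point $v$ of $y_n/|y_n|$ thus satisfies $Tv=\lambda v$. Fix one.

*The map splits near $v$.* Let $J=\{j:\varphi_j(v)=0\}$. Choose $\delta>0$ so that every $\varphi_j$ with $j\notin J$ has the sign of $\varphi_j(v)$ throughout
$$
\mathcal C=\{\alpha v+w:\ \alpha>0,\ w\perp v,\ |w|\le\delta\alpha\}.
$$
Every closed chamber that meets $\mathcal C$ contains $v$. On such a chamber, $T$ is a symmetric matrix $A$ with $Av=\lambda v$. Hence $A$ preserves $v^\perp$, and
$$
\psi(\alpha v+w)=\tfrac12\lambda\alpha^2+\tfrac12w^\top Aw.
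$$
Within $\mathcal C$, the chamber is determined by the signs of $\varphi_j(w)$ for $j\in J$.

Extend $\psi_1(w)=\psi(v+w)-\psi(v)$ homogeneously from $|w|\le\delta$ to all of $v^\perp$. This function is convex, $C^1$, and a quadratic form on each chamber of the forms $\varphi_j$, $j\in J$. With $T_1=\nabla\psi_1$, we have
$$
T(\alpha v+w)=\lambda\alpha v+T_1w\qquad\text{on }\mathcal C.
$$

*The orbit cannot leave $\mathcal C$.* Some iterate $y_n=\alpha v+w$ lies in $\mathcal C$. Since $\lambda_n\le\lambda$,
$$
\lambda^2\alpha^2+|T_1w|^2\le\lambda^2(\alpha^2+|w|^2).
$$
Thus $|T_1w|\le\lambda|w|$, and $y_{n+1}\in\mathcal C$. All later iterates lie in $\mathcal C$ for the same reason, so the signs with $j\notin J$ stay constant. The other signs are those of an orbit of $T_1$ in dimension $d-1$. The induction hypothesis applies to them. ∎

**Lemma 4.10 (Sensitivity near the kinks).** *Let $\theta(t)$ be a line in parameter space, and let dots refer to its direction. Consider those $t$ for which $\theta(t)\in\Theta$.*

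*(a) For all but countably many $t$ with $\rho\le1$, the direction is compatible and $\omega(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$. If $\dot K=0$, then $\omega(\varepsilon)=O(\varepsilon)$.*

*(b) For almost every $t$, the direction is compatible and $\omega(\varepsilon)\to0$.*

*Proof.* With the first $n$ masks frozen, $z_{n,j}$ is a polynomial in $t$ with derivative $\dot z_{n,j}$. There are countably many such polynomials. We exclude the roots of all those that are not identically zero. At each remaining $t$,
$$
z_{n,j}=0\quad\Longrightarrow\quad\dot z_{n,j}=0.\tag{4.8}
$$
At such $t$, each finite initial sequence of masks is locally constant, so (4.5) gives the true derivatives.

(a) By Theorem 4.9, the mask sequence is eventually constant. There are only countably many such sequences, so it suffices to treat one. Suppose it equals $M$ from time $n_1$ on, and use it to define $y_n(t)$ and $z_n(t)$ for all real $t$.

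Put $B(t)=I-K^\top MK$ and $\Delta(t)=y_{n_1+1}-y_{n_1}$. Then $y_{n+1}-y_n=B^{n-n_1}\Delta$ for $n\ge n_1$. Rellich's theorem [12, Section II.6] states that a real symmetric matrix depending analytically on $t\in\mathbb R$ has eigenvalues $\lambda_i(t)$ and orthogonal eigenprojections $\Pi_i(t)$ that are analytic on $\mathbb R$. The vector $\Delta$ lies in the range of $K^\top M$, which is orthogonal to $\ker(I-B)$. Hence, apart from isolated $t$,
$$
z_{n,j}=z_{n_1,j}+\sum_{\lambda_i\not\equiv1}k_j^\top\Pi_i\Delta\;\frac{1-\lambda_i^{\,n-n_1}}{1-\lambda_i}.
$$
Collect terms with identical bases, and discard those whose coefficient or base vanishes identically. For $n>n_1$ this gives
$$
z_{n,j}(t)=\sum_l\alpha_l(t)\,\mu_l(t)^{n-n_1},\tag{4.9}
$$
with nonzero meromorphic functions $\alpha_l$ and distinct nonzero analytic functions $\mu_l$. Exclude the countably many $t$ at which some $\alpha_l$ has a zero or pole, some $\mu_l$ vanishes, or two of the $\mu_l$ coincide.

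Take a remaining $t$ at which $\rho\le1$ and the chosen mask sequence is the true one. All bases then lie in $(0,1]$. If the sum (4.9) is empty, then $z_{n,j}=\dot z_{n,j}=0$ for $n>n_1$. Otherwise, let $\mu$ be the largest base. For all large $n$,
$$
c\mu^n\le|z_{n,j}|\le C\mu^n,\qquad|\dot z_{n,j}|\le Cn\mu^n.
$$
The factor $n$ is absent when $\dot K=0$, since the bases are then constant.

By (4.8), any fixed finite set of indices contributes nothing to $\omega(\varepsilon)$ for small $\varepsilon$. Neither do units with $\mu=1$. For $\mu<1$, only indices with $c\mu^n\le\varepsilon$ contribute, and
$$
\sum_{c\mu^n\le\varepsilon}n\mu^n=O(\varepsilon\log(1/\varepsilon)),\qquad\sum_{c\mu^n\le\varepsilon}\mu^n=O(\varepsilon).
$$
This bounds $\omega$. Finally, for $j\in\mathcal A$ the sum (4.9) is empty or has $\mu<1$, so $\dot z_{n,j}\to0$. Thus $(K\dot y_n)_{\mathcal A}\to-(f_\infty)_{\mathcal A}$. The range of a matrix is closed, which proves compatibility.

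(b) Along the line, the rank of each row submatrix of $K$ drops at only finitely many $t$. Take a compact interval that avoids these values, lies in $\Theta$, and has a common strict rest point. Countably many such intervals cover all the other $t$ under consideration. On the interval, $\Gamma$ is bounded by Lemma 4.3. By (4.6), the functions $y_n(t)$ are uniformly Lipschitz. Hence $y_\infty(t)$ is Lipschitz and is differentiable almost everywhere.

At a point of differentiability and for $j\in\mathcal A$, the nonpositive function $z_{\infty,j}$ attains its maximum, so its derivative vanishes. The direction is therefore compatible, with $v_*=y_\infty'(t)$. For $n\ge n_0$, (4.5) becomes
$$
\dot y_{n+1}-v_*=P_{M_n}(\dot y_n-v_*)-K^\top M_n(f_n-f_\infty)-\dot K^\top\sigma(z_n).
$$
The last two terms are summable. Lemma 4.4 with $p=0$ gives $\sum|M_n\dot z_n|<\infty$, so $\dot y_n$ converges. By bounded convergence, its limit equals $y_\infty'(t)$ for almost every $t$. For these $t$, we have $\dot z_{n,j}\to0$ for all $j\in\mathcal A$.

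For $j\notin\mathcal A$, the sequence $z_{n,j}$ eventually stays away from zero. Together with (4.8), these facts show that the supremum in $\omega$ tends to zero. The sum in $\omega$ tends to zero by dominated convergence. ∎

We can now assemble the main result.

*Proof of Theorem 4.2.* Item 1 is Lemma 4.5, and the state bound in item 2 is (4.3). For the gradients, apply Lemma 4.10 to all lines parallel to the $i$th coordinate axis. The quantities $z_n$, $\dot z_n$, and $y_\infty$ are Borel functions of $\theta$, so the sets on which its conclusions fail are Borel. By Fubini's theorem they are null. Outside their union over $i$, Lemma 4.8 with part (b) gives item 2, and Lemma 4.8 with part (a) gives item 3. ∎

For input gradients, the dependence on the problem can be expressed by one geometric quantity, at the price of a factor $1+\tau$. Let $\delta_N(x)$ be the radius of the largest open ball about $x$ on which the signs of all entries of $z_0,\dots,z_{N-1}$ are constant.

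**Corollary 4.11.** *Under the hypotheses of Theorem 4.2(1), and with constants of the same kind,*
$$
|\tilde g_x-g_x|\le|\tilde a_N-a_N|+Cu(1+\tau)\Big(1+\frac R{\delta_N(x)}\Big)|\tilde a_N|
$$
*whenever $\delta_N(x)>0$. If $h\rho\le1$, then $\inf_N\delta_N(x)>0$ for almost every $x$.*

*Proof.* Take $|\dot x|=1$, $\dot K=0$, and $\dot b=0$. Then $|\dot y_N|\le1$. Each $z_{n,j}$ is affine and of constant sign on the ball, so $|\dot z_{n,j}|\le|z_{n,j}|/\delta_N$. Identity (4.7) is algebraic and remains valid. Separating the two kinds of wrong mask entries bounds its right side by
$$
\frac{|\tilde a_N|}{\delta_N}\Big(\Gamma_N\max_n|\tilde z_n-z_n|+\sqrt\rho\sum_n|\sigma(\tilde z_n)-\sigma(z_n)|\Big).
$$
Lemmas 4.3, 4.5, and 4.6 give the estimate.

The inputs with a prescribed infinite sign sequence form a convex set. By Theorem 4.9, countably many of these sets cover $\mathbb R^d$ when $h\rho\le1$. Convex sets have null boundaries, so almost every input is interior to one of them. ∎

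## 5. Lower Bounds

In this section, Algorithm 3.1 runs in binary floating point arithmetic with round-to-nearest and unbounded exponent range. The errors below are thus produced by actual rounding.

### 5.1. Loss of Digits Above the Threshold

For $h\rho>1$, an Euler step can fold the plane. We use this to embed a tent map, a familiar source of oscillation in deep networks [17], in the direction of a convergent trajectory.

**Theorem 5.1.** *Let $0<\kappa<1$ and*
$$
\frac{\log(1/\kappa)}{\log(1+1/\kappa)}<\beta<1 .
$$
*For $d=m=2$ and $h=1$, there is a nonempty open set of triples $(x,K,b)$, with $K$ invertible and $1<h\rho<1+\kappa$, that has the following property. Suppose that the entries of $K$ and $b$ are dyadic rationals, that $u_L$ is sufficiently small, and that $u_H\le u_L^2$. Then, for at least one of the two coordinate losses $\ell(y)=y^{(i)}$,*
$$
|\tilde g_x-g_x|\ge u_L^\beta\qquad\text{for all }N\ge C\log(1/u_L),
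$$
*although the state error is at most $Cu_L$. The constant $C$ and the required smallness of $u_L$ depend on the triple.*

*Proof. The exact dynamics.* Choose $\kappa_0<\kappa$ and $\mu\in(\kappa_0/(1+\kappa_0),\kappa_0)$ with $\log(1/\kappa_0)/\log(1/\mu)<\beta$. Then choose $\kappa_1<\kappa_0$ and $\mu_1\in(\mu,1)$ with
$$
\kappa_1\mu_1<\kappa_0\mu,\qquad\beta_1:=\frac{\log(1/\kappa_1)}{\log(1/\mu_1)}<\beta.
$$
The preactivations obey $z_{n+1}=z_n-G\sigma(z_n)$, where $G=KK^\top$. For small $\zeta>0$, take the positive definite matrix
$$
G=\begin{pmatrix}1-\mu&-\zeta\\-\zeta&1+\kappa_0\end{pmatrix}.
$$
Write $z=\alpha(1,\zeta r)$ with $\alpha>0$. One step gives
$$
\alpha'=\big(\mu+\zeta^2\sigma(r)\big)\alpha,\qquad r'=\frac{1+\min(r,-\kappa_0r)}{\mu+\zeta^2\sigma(r)}.
$$

At $\zeta=0$, the second formula is a tent map $F$ with maximum $1/\mu$. Take $A$ slightly below $1/(1-\mu)$ and $B$ slightly above $1/\mu$. Then $F(r)>r$ on $[-A,0]$. Also $F(B)>-A$, because $\mu>\kappa_0/(1+\kappa_0)$ is equivalent to $(\kappa_0-\mu)(1-\mu)<\mu^2$. Thus $F$ maps $[-A,B]$ into its interior.

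For the four masks $M$, the determinants $\det P_M=\det(I-GM)$ are $1$, $\mu$, $-\kappa_0$, and $-\kappa_0\mu-\zeta^2$. Fix a small $\zeta$. By continuity, the following hold for all $K$ with $KK^\top$ near this $G$.

- The cone $\{\alpha>0,\ -A\le r\le B\}$ is invariant, and $\alpha'\le\mu_1\alpha$ on it.
- On this cone, $r$ increases by at least a fixed amount whenever $r\le0$.
- Every mask satisfies $|\det P_M|\ge\kappa_1\mu_1$.
- We have $\|I-K^\top K\|<1$ and $1<\rho<1+\kappa$.

Our open set consists of such $K$, of $b$ for which both coordinates of $-K^{-1}b$ are nonzero, and of $x$ with $Kx+b$ in the interior of the cone. The exact trajectory converges to $y_\infty=-K^{-1}b$, with $|y_n-y_\infty|+S_n\le C\mu_1^n$. Both units are on at least once in every $C$ steps. Hence $|g_x|\le Ce^{-N/C}$, which is at most $u_L$ for $N\ge C\log(1/u_L)$ after enlarging $C$.

*The computed trajectory stops.* Let $u$ be the multiple of $u_L$ in Assumption 4.1, and put $n_*=\lceil\log(1/u)/\log(1/\mu_1)\rceil$. Apply Lemma 4.7 with $N=2n_*$. It gives
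$$
\sum_{n_*\le n<2n_*}|\sigma(\tilde z_n)|\le Cu,\qquad|\tilde y_n-y_\infty|\le Cu\quad(n_*\le n\le2n_*).
$$
The low-precision numbers near a nonzero coordinate of $y_\infty$ are multiples of $2^{-L}u_L$ for a fixed $L$. The weights are dyadic, and rounding a multiple of a power of two gives a multiple of that power. After enlarging $L$, all entries of these $\tilde z_n$ are therefore multiples of $2^{-L}u_L$.

It follows that $\sigma(\tilde z_{n_1})=0$ for some $n_1\in[n_*,n_*+C]$. From then on, the computed state is constant and all computed masks vanish. This gives the state bound. It also shows that $\tilde g_x$ is the same for all $N\ge n_1$. By Lemma 4.6, it is within $Cu$ of the $i$th row of
$$
\hat J=P_{\tilde M_{n_1-1}}\cdots P_{\tilde M_0}.
$$

*The frozen Jacobian is large.* We have $\sigma(\tilde z_n)=\tilde M_n(K(\tilde y_n-y_\infty)+p_n)$. Lemma 4.4 and (4.3) give
$$
|\tilde y_{n_1}-y_\infty-\hat J(x-y_\infty)|\le Cu.
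$$
Thus $|\hat J(x-y_\infty)|\le Cu$, and the smaller singular value of $\hat J$ is at most $Cu$. The larger one is consequently at least
$$
\frac{|\det\hat J|}{Cu}\ge\frac{(\kappa_1\mu_1)^{n_1}}{Cu}\ge c\,\kappa_1^{n_*}\ge c\,u^{\beta_1}.
$$
Some row of $\hat J$ therefore has norm at least $cu^{\beta_1}$. Since $\beta_1<\beta<1$, the claim follows. ∎

For $\kappa=1/2$, any exponent $\beta>\log2/\log3\approx0.631$ is attained. For $\kappa=0.98$, one may take $\beta=0.03$. Fixing the weights and taking $\theta=x$ shows that the number $1$ in Theorem 4.2(3) cannot be replaced by any larger constant.

### 5.2. Growth of the State Error

The factor $\sqrt{1+\tau}$ in Theorem 4.2(1) cannot be reduced if the constants are to be independent of the block. Let $\zeta\le1/2$ be a power of two, let $N=\zeta^{-2}$ and $h=1/2$, and take
$$
K=\begin{pmatrix}1&\zeta\\-1&\zeta\end{pmatrix},\qquad
b=\begin{pmatrix}-1-u_L/2\\1\end{pmatrix},\qquad
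x=\begin{pmatrix}1+u_L/4\\u_L/(4\zeta)\end{pmatrix}.
$$
Then $h\rho=1$ and $Kx+b=0$, so the exact trajectory is constant. For $u_L\sqrt N\le1$ and $y_*=x$, we have $R\le3$.

Suppose that all accumulations are exact and that each $\mathrm{fl}$ rounds its result once. The bias is cast to $(-1,1)$, and the first state coordinate is cast to $1$. The first coordinate then never moves. The second obeys $w\mapsto w-\zeta^2\mathrm{fl}(w)$, so after $N$ steps it is at most $e^{-1/2}$ times its initial value. The state error is at least $u_L\sqrt\tau/11$.

## 6. Discussion

For Euler discretizations of (1.1) with a strict rest point, stability and gradient accuracy have different step size limits. The classical condition $h\rho<2$ is enough for accurate states and, almost everywhere, for convergent gradients. The condition $h\rho\le1$ is the weakest bound on $h\rho$ that guarantees gradients of the order of the working precision, up to a logarithm, for almost all parameters. Between these limits, an accurate forward pass does not imply an equally accurate backward pass.

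The reason lies in the exact iteration. For $h\rho\le1$, the masks settle, and for almost all parameters the small preactivations have small derivatives. Rounding may then choose their signs freely at little cost. For $h\rho>1$, repeated folding can shrink the preactivations faster than their derivatives. When a spectral bound on $K$ is already imposed for stability, the results favor imposing $h\|K\|^2\le1$ in low-precision training.

The analysis has several limitations. The constants in Theorem 4.2(2) and (3) are not explicit and are not uniform in the input or in $h$, so they do not predict the error of a particular network in a particular format. We treat one block with constant weights, forward Euler, and no normalization layer. We also use $\rho=\|K\|^2$, which can exceed the spectral radius at the initial mask used in [6]. The stable behavior observed there for $h\rho\ge2$ is not covered.

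Two questions follow directly. One is to bound the distribution of $\inf_N\delta_N(x)$, which would make Corollary 4.11 quantitative. The other is to find the corresponding threshold for the classical fourth-order Runge–Kutta method, whose step is in general not a gradient map.

## References

[1] M. F. Barad, *A wider state, not wider arithmetic, for single-precision time integration*, arXiv:2611.05365, 2026.

[2] D. Bertoin, J. Bolte, S. Gerchinovitz, and E. Pauwels, *Numerical influence of ReLU′(0) on backpropagation*, NeurIPS, 2021.

[3] J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., 188 (2021).

[4] J. Bolte, E. Pauwels, and S. Vaiter, *Automatic differentiation of nonsmooth iterative algorithms*, NeurIPS, 2022.

[5] D. W. Boyd, *The power method for $\ell^p$ norms*, Linear Algebra Appl., 9 (1974).

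[6] E. Celledoni, B. Owren, L. Ruthotto, and N. T. Yang, *Mixed precision training of neural ODEs*, arXiv:2510.23498, 2025.

[7] M. Croci and M. B. Giles, *Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision*, IMA J. Numer. Anal., 43 (2023).

[8] M. Croci and G. Rosilho de Souza, *Mixed-precision explicit stabilized Runge–Kutta methods for single- and multi-scale differential equations*, J. Comput. Phys., 464 (2022).

[9] J. Fadili, J. Malick, and G. Peyré, *Sensitivity analysis for mirror-stratifiable convex functions*, SIAM J. Optim., 28 (2018).

[10] C. S. Güntürk and N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: Regularization, absolute convergence, and statistics of displacements*, preprint, 2019.

[11] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

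[12] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[13] J. Liang, J. Fadili, and G. Peyré, *Activity identification and local linear convergence of forward–backward-type methods*, SIAM J. Optim., 27 (2017).

[14] L. Meunier, B. Delattre, A. Araujo, and A. Allauzen, *A dynamical system perspective for Lipschitz neural networks*, ICML, 2022.

[15] L. Ruthotto and E. Haber, *Deep neural networks motivated by partial differential equations*, J. Math. Imaging Vision, 62 (2020).

[16] F. Sherry, E. Celledoni, M. J. Ehrhardt, D. Murari, B. Owren, and C.-B. Schönlieb, *Designing stable neural networks using convex analysis and ODEs*, Phys. D, 463 (2024).

[17] M. Telgarsky, *Benefits of depth in neural networks*, COLT, 2016.

[18] A. Vladimirov, L. Elsner, and W.-J. Beyn, *Stability and paracontractivity of discrete linear inclusions*, Linear Algebra Appl., 312 (2000).
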